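# Approximately Solving Multiobjective Linear Programmes with Simulated Data and the Number of Monte Carlo Histories Needed in Radiotherapy Treatment Planning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shao and Ehrgott approximate the nondominated set of a radiotherapy planning problem because its dose matrix is imprecise. We ask how precise the matrix has to be when it is accessible only through unbiased Monte Carlo simulation of its columns. Consider $n$ bixels with intensities at most $U$ and total intensity at most $W$. Let a fixed number $p$ of objectives and the constraints be convex and Lipschitz in a tail mean of the dose, to which one simulated history contributes at most $1/\tau$. We show that the worst-case number of histories needed to approximate the nondominated set within $\epsilon$, by plans feasible within $\epsilon$, is

$$\epsilon^{-2}\left(nW/\tau+\min\{nU,\;W\epsilon^{-(p-1)/2}\}\right)$$

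up to logarithmic factors. The lower bound requires enough voxels and bixels, a divisibility condition, and $\epsilon$ below an inverse polylogarithm of $W$. In the same range, the minimum becomes $nU$ if the matrix is simulated before the optimization or if convexity is dropped. Thus maximum dose criteria can require a full dose calculation for every bixel, whereas tail mean criteria can give an accurate nondominated set from a matrix whose columns are mostly noise.

**Keywords:** Multiobjective linear programming, radiotherapy treatment planning, Monte Carlo simulation, sample complexity.

## 1 Outline

Shao and Ehrgott (2007) justify their approximation version of the algorithm of Benson (1998) by arguing that an optimization cannot be more precise than its data. We examine this argument for the statistical error of Monte Carlo dose calculation. Section 2 defines the problem and states upper and lower bounds on the number of simulated histories. Section 3 proves the upper bounds with an algorithm that decides during the optimization which columns to simulate. Section 4 applies them to beam intensity optimization. Section 5 proves the lower bounds, and Section 6 discusses the scope of the results.

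## 2 Multiobjective Linear Programming with Simulated Data

Let $A\in\mathbb R^{m\times n}$ be an unknown nonnegative matrix with columns $a_j$. We call its rows *voxels*, its columns *bixels*, a vector $x$ of intensities a *plan*, and $Ax$ the *dose*. A *history* of bixel $j$ is a random vector $\xi\in[0,1]^m$ with mean $a_j$, drawn from an unknown distribution that depends only on $j$. Histories are independent, and they are the only source of information about $A$.

Vector inequalities and $|\omega|$ are understood componentwise, and $e$ is a vector of ones. Fix an integer $1\le t\le m$ and let $\|d\|$ be the mean of the $t$ largest entries of $|d|$. Then

$$\|d\|=\max_{\omega\in\Omega}\langle\omega,d\rangle,\qquad \Omega=\{\omega\in\mathbb R^m:\|\omega\|_1\le1,\ \|\omega\|_\infty\le1/t\}.$$

Given $0<U\le W$ and known functions $f_0$ and $f=(f_1,\dots,f_p)$ on $\mathbb R^m$, where $p\ge2$, we consider

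$$\min\{f(Ax):x\in X,\ f_0(Ax)\le0\},\qquad X=\{x\in\mathbb R^n:0\le x\le Ue,\ \langle e,x\rangle\le W\}.\tag{1}$$

Its feasible set in objective space is denoted by $Y$. We assume the following.

- **(A1)** Every history satisfies $\|\xi\|\le1/\tau$, where $\tau$ is a known integer with $1\le\tau\le\min\{t,W\}$.
- **(A2)** $|f_k(d)-f_k(d')|\le\|d-d'\|$ for all $d,d'$, and $|f_k(0)|\le1$, for $k=0,\dots,p$.
- **(A3)** Problem (1) is feasible, and every feasible plan satisfies $\|Ax\|\le1$.
- **(A4)** The functions $f_0,\dots,f_p$ are convex.

For polyhedral $f_k$, problem (1) is a multiobjective linear programme (MOLP). The inequality in (A1) always holds with $\tau=1$, and it holds for a larger $\tau$ if each history scores in at most $t/\tau$ voxels. Assumption (A3) fixes the unit of dose.

To estimate the dose of one given plan, choose bixel $j$ with probability $x_j/W$ and score $W\xi$. This is unbiased, with variance at most $W(Ax)_i$ in voxel $i$. We therefore regard $W/\epsilon^2$ histories as the cost of *one dose calculation* at accuracy $\epsilon$.

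**Definition 1** *An $\epsilon$-solution of (1) is a finite list of pairs $(x^s,y^s)\in X\times\mathbb R^p$ such that*

1. *$f_0(Ax^s)\le\epsilon$ and $f(Ax^s)\le y^s+\epsilon e$ for every $s$;*
2. *$Y\subseteq Y^o:=\operatorname{conv}\{y^s\}+\mathbb R^p_+$.*

So $Y^o$ is an outer approximation. Under (A4), for each $y\in Y^o$ some convex combination $x$ of the listed plans satisfies $f_0(Ax)\le\epsilon$ and $f(Ax)\le y+\epsilon e$. If $y$ is weakly nondominated in $Y^o$, no feasible plan improves on $x$ by more than $\epsilon$ in every objective. This is the weak $\epsilon$-nondominance used by Shao and Ehrgott, now with respect to the true matrix. The constraints carry a tolerance because they too depend on $A$.

### 2.1 The Number of Histories

Fix $m,n,p,t,\tau,U,W$ and $0<\epsilon<1$. Let $H$ be the least number such that some randomized algorithm, using at most $H$ histories, returns an $\epsilon$-solution with probability at least $2/3$ on every instance satisfying (A1)–(A4). The algorithm may choose each bixel after seeing the earlier histories. Arithmetic is not counted.

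Define $H_{\rm fix}$ in the same way for algorithms that choose the number of histories of every bixel before seeing any. Define $H_{\rm nc}$ like $H$, but without (A4).

Write $\Lambda=\log(2mnW/\epsilon)$. The symbols $c_p,C_p$ denote positive constants depending only on $p$. The lower bounds require

$$\tau\mid t,\qquad nU\ge2W,\qquad m\ge C_p\,(t/\tau)\,W\log(2W),\qquad \epsilon\le c_p\log^{-3}(2W).\tag{2}$$

**Theorem 1** *We have*

$$H\le \frac{C_p\Lambda^2}{\epsilon^{2}}\left(\frac{nW}{\tau}+\min\{nU,\;W\epsilon^{-(p-1)/2}\}\right).$$

*If (2) holds, then*

$$H\ge \frac{c_p}{\epsilon^{2}}\left(\frac{nW}{\tau}+\frac{\min\{nU,\;W\epsilon^{-(p-1)/2}\}}{\log^{(3p+7)/2}(2W)}\right).$$

**Theorem 2** *Both $H_{\rm fix}$ and $H_{\rm nc}$ are at most $C_p\Lambda\epsilon^{-2}(nW/\tau+nU)$. If (2) holds, both are at least $c_p\epsilon^{-2}\big(nW/\tau+nU\log^{-5}(2W)\big)$.*

The lower bounds on $H$ and $H_{\rm fix}$ already hold for the radiotherapy MOLP of Section 4.2.

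### 2.2 Relation to Earlier Work

With exact data, the exponent $(p-1)/2$ is classical in polyhedral approximation (Dudley, 1974; Bronshtein and Ivanov, 1975). Ararat *et al.* (2023) attain it with an algorithm of Benson type. Fast algorithms for nonnegative linear programmes, such as those of Young (2014) and Diakonikolas and Kornowski (2026), also work with exact data.

The closest theory we know is on-demand sampling in multi-distribution learning (Haghtalab *et al.*, 2022; Peng, 2024; Zhang *et al.*, 2024). For a single minimax problem with bounded losses, it replaces the product of the number of distributions and the complexity of the hypothesis class by their sum. The first term of Theorem 1 reflects the same phenomenon. However, a direct application pays the square of the range $W/\tau$ of one score, where we pay its first power. Those results also do not determine the cost of a whole nondominated set.

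Keeping samples and enlarging them as weights grow is an idea found in Zhang *et al.* (2024) and Haghtalab *et al.* (2025). Our multiplicative update comes from online covering (Buchbinder and Naor, 2009). The reuse of one pricing sample is a columnwise form of the description length argument of Blum and Hardt (2015) and Dwork *et al.* (2015).

## 3 Approximation with Simulation on Demand

By (A3) we may replace $f_0$ by $\max\{f_0,\|\cdot\|-1\}$, and we do so in this section. Fix $0<\delta\le1/25$ and a failure probability $0<\eta<1$.

Noise can make a poor plan look good. It can also make a good plan look poor, so it is unsafe to simulate only the bixels that the estimated problem prefers.

**Example 1** *Let $t=\tau=m/2$ and $U=W=m$. Suppose that each history of some bixel scores 1 in one uniformly chosen voxel. At intensity $W$ this bixel delivers dose exactly 1 everywhere. After at most $m/2$ histories, its estimated dose is zero in at least half of the voxels.*

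### 3.1 Accuracy of the Estimated Matrix

Put $u_0=W/\tau\ge1$. Let $J$ be the least nonnegative integer with $2^Ju_0\ge U$, so that $J\le\lceil\log_2\tau\rceil$. A *budget* is a vector $u\in\{u_0,2u_0,\dots,2^Ju_0\}^n$. Let $\kappa$ be the least number such that $\kappa u_0$ is an integer and

$$\kappa\ge12\,\delta^{-2}\log\big(12mn(J+1)/\eta\big).$$

Give each bixel an infinite sequence of histories. Column $j$ of $\hat A=\hat A(u)$ is the mean of the first $\kappa u_j$ of them. Put

$$X(u)=\{x\in X:x\le u\},\qquad \ell_j(\omega)=\langle|\omega|,a_j\rangle+1/W.$$

**Proposition 1** *With probability at least $1-\eta/2$, for all budgets $u$, all $\omega\in\Omega$ and all $0\le z\le u$,*

$$\langle\omega,(\hat A-A)z\rangle\le\delta\big(1+\langle\ell(\omega),z\rangle\big).\tag{3}$$

**Proof:** The inequality is affine in $z$. It therefore suffices to treat vectors $z$ that equal $u$ on a set $S$ of bixels and vanish elsewhere. For these, $\kappa\hat Az$ is a sum of independent histories $\xi^l$.

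Let $\gamma$ be a sum of $\tau$ vectors, each of which is zero or a signed unit vector. Put $V_l=\langle\gamma,\xi^l\rangle$. For every real $s$ we have $\exp(s-s^2)\le1+s+s^2$. Apply this with $s=\delta V_l/6$ and use Markov's inequality. It follows that

$$\sum_l(V_l-\mathbb EV_l)\le\frac\delta6\sum_l(V_l^2+\mathbb EV_l^2)+\frac{\delta\kappa}2(\tau+|S|)\tag{4}$$

fails with probability at most $\exp(-\delta^2\kappa(\tau+|S|)/12)$.

There are at most $(2m+1)^\tau$ choices of $\gamma$. For $|S|=k$ there are at most $(n(J+1))^k$ choices of $S$ and the budgets on $S$. The total failure probability is thus at most $(\eta/4)^\tau\sum_{k\ge0}12^{-k}\le\eta/2$. Assume that all inequalities (4) hold.

We now use Maurey's sampling argument (Pisier, 1981). Given $\omega\in\Omega$, choose the summands of $\gamma$ independently. Each is the $i$th unit vector times $\operatorname{sign}\omega_i$ with probability $|\omega_i|$, and zero otherwise. The mean of $\gamma$ is $\tau\omega$. By (A1), every history satisfies

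$$\mathbb E_\gamma\langle\gamma,\xi\rangle^2\le\tau^2\langle\omega,\xi\rangle^2+\tau\sum_i|\omega_i|\xi_i^2\le2\tau\langle|\omega|,\xi\rangle.$$

Average (4) over $\gamma$ and divide by $\kappa\tau$. With $\beta=\frac\delta2(1+|S|/\tau)$ we obtain

$$\langle\omega,(\hat A-A)z\rangle\le\frac\delta3\langle|\omega|,(\hat A+A)z\rangle+\beta.$$

The same inequality for $|\omega|$ gives $\langle|\omega|,\hat Az\rangle\le2\langle|\omega|,Az\rangle+3\beta/2$. Hence the right side is at most $\delta\langle|\omega|,Az\rangle+2\beta$. Since $|S|/\tau\le\langle e,z\rangle/W$, this proves (3). □

For $x\in X(u)$, inequality (3) gives $\|(\hat A-A)x\|\le\delta(2+\|Ax\|)$. If also $f_0(\hat Ax)\le17\delta$, then $\|\hat Ax\|\le1+17\delta$, and so $\|Ax\|\le(1+19\delta)/(1-\delta)$. Consequently,

$$\|Ax\|\le2\quad\text{and}\quad\|\hat Ax-Ax\|\le4\delta\tag{5}$$

whenever $x\in X(u)$ is feasible or satisfies $f_0(\hat Ax)\le17\delta$.

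**Proof of the upper bounds in Theorem 2:** Take $\delta=\epsilon/25$, $\eta=1/3$ and all $u_j=2^Ju_0\le u_0+2U$. Then $X(u)=X$, and the number of histories is as claimed.

By (5), the set $\hat X=\{x\in X:f_0(\hat Ax)\le4\delta\}$ contains all feasible plans. Choose finitely many $x^s\in\hat X$ whose images form a $\delta$-net of $f(\hat A\hat X)$ in the maximum norm. Put $y^s=f(\hat Ax^s)-5\delta e$. By (5), every $y\in Y$ satisfies $y\ge y^s$ for some $s$. Moreover $f(Ax^s)\le y^s+9\delta e$ and $f_0(Ax^s)\le8\delta$. Convexity was not used. □

### 3.2 The Algorithm

We next solve a sequence of $Q$ scalar problems

$$g^*=\min\{g(Ax):x\in X,\ f_0(Ax)\le0\},$$

where each $g$ is convex and 1-Lipschitz for $\|\cdot\|$. An example is $g(d)=\max_k(f_k(d)-y_k)$, the scalarization in Benson's algorithm. Each $g$ may depend on the answers to the earlier problems. Put

$$I=\left\lceil\frac{(J+1)u_0}{\delta}\right\rceil,\qquad I_{\rm tot}=Q\left(I+\left\lceil\frac5\delta\right\rceil\right),\qquad \kappa'=\left\lceil\frac{u_0}{\delta^2}\log\frac{8n(I_{\rm tot}+1)^{J+1}}{\eta}\right\rceil.$$

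**Algorithm 1 (Simulation on demand)**

**Initialization:** Set $R_j=0$ and $u_j=u_0$ for all $j$, and form $\hat A(u)$. Draw a separate *pricing sample* of $\kappa'$ histories of each bixel, with means $\tilde a_j$. The vectors $R,u$ and all histories are kept from one scalar problem to the next. When a new $g$ is presented, set $\lambda=g(0)+1$.

**Iteration $k$.**

- **Step $k1$.** Let $F=\max\{f_0,\,g-\lambda\}$. Find a minimizer $x$ and the minimum value $v$ of $F(\hat Ax)$ over $X(u)$.

- **Step $k2$.** If $v\le17\delta$, store $(x,\hat Ax)$, decrease $\lambda$ by $\delta$, and start the next iteration.

- **Step $k3$.** Otherwise put $\bar u_j=\min\{u_j,U\}$. Find $\omega\in\partial F(\hat Ax)$ and $\mu\ge0$ such that
$$\langle\omega,\hat Az\rangle+\mu(\langle e,z\rangle-W)\ge\langle\omega,\hat Ax\rangle\quad\text{for all }0\le z\le\bar u.\tag{6}$$
Compute the prices $b_j=\langle\omega,\tilde a_j\rangle+3\delta\big(\langle|\omega|,\tilde a_j\rangle+1/W\big)$. Put $r_j=\max\{0,-b_j-\mu\}$ if $u_j<U$, and $r_j=0$ otherwise.

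- **Step $k4$.** Increase each $R_j$ by $\tau r_j$ and set $u_j=2^{\lfloor R_j\rfloor}u_0$. Simulate the additional histories needed for $\hat A(u)$.

- **Step $k5$.** If Step $k4$ has been executed $I$ times for the present $g$, return the last pair stored for it, or $(0,0)$ if there is none. Otherwise start the next iteration.

The multipliers in Step $k3$ exist. By the optimality condition for convex minimization, $x$ minimizes $\langle\omega,\hat A\,\cdot\rangle$ over $X(u)$ for some $\omega\in\partial F(\hat Ax)$. Linear programming duality then supplies $\mu$. Since $F$ is 1-Lipschitz, $\omega\in\Omega$. Ties are broken by a fixed rule that does not use the pricing sample.

Two facts hold for every outcome of the simulation.

First, (A1) gives $0\le\tau r_j\le1$. Thus a budget at most doubles in one iteration, it doubles at most $J$ times, and $R_j<J+1$ throughout.

Second, storing a plan requires $\|\hat Ax\|\le1+17\delta$ and $g(\hat Ax)\le\lambda+17\delta$, which imply $\lambda\ge g(0)-3$. At most $5/\delta$ plans are therefore stored for each $g$, and there are at most $I_{\rm tot}$ iterations in all.

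The vectors $\omega$ depend on the pricing sample. The next result shows that it can nevertheless be used throughout the run.

**Proposition 2** *With probability at least $1-\eta/2$, every execution of Step $k3$ satisfies*

$$\delta\ell_j(\omega)\le b_j-\langle\omega,a_j\rangle\le5\delta\ell_j(\omega)\quad\text{for all }j.\tag{7}$$

**Proof:** First fix $j$ and $\omega\in\Omega$. For a history $\xi$ of bixel $j$, the variable $V=\tau\langle\omega,\xi\rangle$ satisfies $|V|\le1$ and $\mathbb EV^2\le\tau\langle|\omega|,a_j\rangle$. Hence

$$\mathbb E\exp(\delta V)\le\exp\big(\delta\tau\langle\omega,a_j\rangle+\delta^2\tau\langle|\omega|,a_j\rangle\big).$$

Markov's inequality shows that

$$\langle\omega,\tilde a_j-a_j\rangle\le\delta\ell_j(\omega)\tag{8}$$

fails with probability at most $\exp(-\delta^2\kappa'/u_0)$.

Now condition on all randomness except the pricing sample of bixel $j$. That sample affects the rest of the run only through the set $D$ of iterations in which $u_j$ doubles. There are at most $(I_{\rm tot}+1)^J$ possible sets $D$.

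For each $D$, consider the run in which these doublings are prescribed. Its vectors $\omega$ do not depend on $\tilde a_j$. The actual run is one of these runs. So every $\omega$ it produces lies in a list of at most $(I_{\rm tot}+1)^{J+1}$ vectors that is independent of $\tilde a_j$.

Apply (8) to $\pm\omega$ and $\pm|\omega|$ for every member of the list, and take a union bound over $j$. The failure probability is at most $\eta/2$. Outside the failure event, $|\langle\omega,\tilde a_j-a_j\rangle|\le\delta\ell_j(\omega)$, and $\langle|\omega|,\tilde a_j\rangle+1/W$ lies between $\frac23\ell_j(\omega)$ and $\frac43\ell_j(\omega)$. This gives (7). □

A single inequality controls both the quality of the answer and the amount of simulation.

**Proposition 3** *Suppose that (3) and (7) hold. In Step $k3$, every $z\in X$ with $\|Az\|\le2$ satisfies*

$$v-F(Az)\le\langle r,z-u\rangle+16\delta.\tag{9}$$

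**Proof:** Put $v_0=v-\langle\omega,\hat Ax\rangle$, and let $r'_j=\max\{0,-b_j-\mu\}$ for all $j$. Let $z'$ equal $\bar u$ on the support of $r'$ and vanish elsewhere. By (3) and the first inequality in (7), $\langle\omega,\hat Az'\rangle\le\langle b,z'\rangle+\delta$. Inserting $z'$ in (6) yields

$$v\le v_0-\mu W-\langle r',\bar u\rangle+\delta.$$

On the other hand, $\langle\ell(\omega),z\rangle\le3$. The subgradient inequality and the second inequality in (7) give

$$F(Az)\ge v_0+\langle\omega,Az\rangle\ge v_0+\langle b,z\rangle-15\delta\ge v_0-\mu W-\langle r',z\rangle-15\delta.$$

Thus $v-F(Az)\le\langle r',z-\bar u\rangle+16\delta$. Indices with $u_j\ge U$ contribute nonpositive terms, and dropping them proves (9). □

**Theorem 3** *Assume (A1)–(A4). With probability at least $1-\eta$, Algorithm 1 returns for each of the $Q$ scalar problems a pair $(x,\hat d)$ with $x\in X$ and*

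$$f_0(Ax)\le21\delta,\qquad g(Ax)\le g^*+22\delta,\qquad\|\hat d-Ax\|\le4\delta,$$

*and the total number of histories is*

$$O\left(\delta^{-2}\log(2\tau)\,\log\frac{mnWQ}{\delta\eta}\;\Big(\frac{nW}\tau+\min\{nU,QW\}\Big)\right).$$

**Proof:** Assume (3) and (7), and consider one scalar problem. Since $R_j<J+1$, summing over its $I$ executions of Step $k3$ gives

$$\sum\langle r,z\rangle\le(J+1)W/\tau\le I\delta\quad\text{for every }z\in X.\tag{10}$$

*Quality.* Let $x^*$ be an optimal feasible plan and let $\bar\lambda$ be the final value of $\lambda$. Suppose that $\bar\lambda\ge g^*$. Then $F(Ax^*)\le0$ throughout. In Step $k3$ we have $v>17\delta$, so (9) gives $\langle r,x^*\rangle>\delta$ each time. This contradicts (10).

Hence $\bar\lambda<g^*\le g(0)+1$. Some plan has therefore been stored, and the last one, $\bar x$, was stored with $\lambda=\bar\lambda+\delta$. By (5), its dose estimate has error at most $4\delta$, and

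$$\|A\bar x\|\le2,\qquad f_0(A\bar x)\le21\delta,\qquad g(A\bar x)\le\bar\lambda+22\delta.$$

This proves the three inequalities.

*Simulation.* We also have $F(A\bar x)\le22\delta$ for every value of $\lambda$ used. Proposition 3 holds for all admissible $z$ simultaneously, so we may take $z=\bar x$ in every earlier iteration. This gives

$$\langle r,u\rangle\le\langle r,\bar x\rangle+21\delta.$$

Consider $\Phi=u_0\sum_j2^{R_j}$. We have $u_02^{R_j}\le2u_j$, and $2^s-1\le s$ for $0\le s\le1$. So Step $k4$ increases $\Phi$ by at most $2\tau\langle r,u\rangle$. By (10), the increase during one scalar problem is at most

$$2(J+1)W+42\tau\delta I\le44(J+2)W.$$

At the end, $\langle e,u\rangle\le\Phi\le nu_0+44Q(J+2)W$. Also $\langle e,u\rangle\le n(u_0+2U)$. The number of histories is $n\kappa'+\kappa\langle e,u\rangle$, which has the stated order. □

The programme in Step $k1$ changes only when $g$, $\lambda$ or $u$ changes. It is therefore solved at most $nJ+Q(5/\delta+1)$ times. It is a linear programme when $f_0$ and $g$ are polyhedral.

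### 3.3 The Whole Nondominated Set

We use the projection construction of Dudley (1974) and Bronshtein and Ivanov (1975), and check that it tolerates inexact solutions.

**Proof of the upper bound in Theorem 1:** By (A2) and (A3), $Y\subseteq[-2,2]^p$. Let $G$ be a Euclidean $\sqrt\delta$-net of

$$\Gamma=\{\bar y\in[-6p,6p]^p:\langle e,\bar y\rangle=-3p\}$$

with $Q=|G|\le C_p\delta^{-(p-1)/2}$. Apply Theorem 3 with $\eta=1/3$ to the convex 1-Lipschitz functions

$$g(d)=p^{-1/2}\,\big\|(f(d)-\bar y)_+\big\|_2,\qquad\bar y\in G.$$

Abort if its bound on the number of histories would be exceeded.

Take $y^*\in Y$ and $w\ge0$ with $\langle e,w\rangle=1$. Put $\sigma=\langle e,y^*\rangle+3p\in[p,5p]$. Then $y^*-\sigma w\in\Gamma$, so there is $\bar y\in G$ with $y^*-\bar y=\sigma w+\zeta$ and $\|\zeta\|_2^2\le\delta$.

Let $x$ be the plan returned for $\bar y$, and let $y$ be the componentwise maximum of $f(Ax)$ and $\bar y$. Theorem 3 gives $\|y-\bar y\|_2\le\|y^*-\bar y\|_2+22\sqrt p\,\delta$. Since $\|y^*-\bar y\|_2$ is bounded in terms of $p$,

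$$C_p\delta\ge\|y-\bar y\|_2^2-\|y^*-\bar y\|_2^2=\|y-y^*\|_2^2+2\langle y-y^*,\sigma w+\zeta\rangle\ge2\sigma\langle w,y-y^*\rangle-\delta.$$

Hence $\langle w,f(Ax)\rangle\le\langle w,y^*\rangle+D_p\delta$, where $D_p$ depends only on $p$.

For each returned pair $(x^s,\hat d^s)$ put $y^s=f(\hat d^s)-(D_p+4)\delta e$. Then $\min_s\langle w,y^s\rangle\le\langle w,y^*\rangle$ for all $w\ge0$ and $y^*\in Y$. By separation, $Y\subseteq Y^o$. Also $f(Ax^s)\le y^s+(D_p+8)\delta e$. Taking $\delta=\epsilon/(D_p+25)$ completes the proof. □

## 4 Application: Radiotherapy Treatment Planning

### 4.1 Monte Carlo Dose Calculation and Optimization

The conventional procedure computes the dose deposition matrix first and optimizes afterwards. Jeraj and Keall (2000) studied the additional error caused by an optimizer adapting to the noise in this matrix. Yang *et al.* (2016), Li *et al.* (2017) and Pross *et al.* (2024) interleave particle transport with optimization and report savings in experiments. We know of no earlier determination of the number of histories needed for a nondominated set.

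### 4.2 An MOLP Model with Tail Means

For a structure $S$ of at least $t$ voxels, let $\operatorname{hot}_S(d)$ and $\operatorname{cold}_S(d)$ be the means of the $t$ largest and the $t$ smallest entries of $d$ on $S$. Such criteria were used for linear treatment planning by Romeijn *et al.* (2006).

Partition the voxels into tumour $T$, critical organs $C$ and normal tissue $N$. With $d=Ax$, $x\in X$, and the nonnegative prescription data of Shao and Ehrgott, where $TLB\le TUB$, consider

$$\begin{array}{lll}
\min&(\alpha,\beta,\gamma)\\
\text{s.t.}&\alpha=\max\{0,\operatorname{hot}_T(TLB-d)\}&\le\alpha UB,\\
&\beta=\operatorname{hot}_C(d-CUB)&\le\beta UB,\\
&\gamma=\max\{0,\operatorname{hot}_N(d-NUB)\}&\le\gamma UB,\\
&\operatorname{hot}_T(d-TUB)&\le0.
\end{array}\tag{11}$$

For $t=1$ this is their MOLP with the intensity limits $X$ added. For general $p$ we use $p-1$ healthy structures, each with its own objective.

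Let $f_0$ be the largest difference between the left and right sides of the inequalities in (11). Choose the dose unit so that $\max TUB$, $\max CUB+\beta UB$ and $\max NUB+\gamma UB$ sum to 1. For $d\ge0$ we have $\|d\|\le\operatorname{hot}_T(d)+\operatorname{hot}_C(d)+\operatorname{hot}_N(d)$. So a feasible instance satisfies (A2)–(A4).

**Corollary 1** *Suppose that the MOLP of Shao and Ehrgott is feasible over $X$, that each structure has at least $t$ voxels, and that (A1) holds. In the dose unit above,*

$$O\big(\Lambda^2\epsilon^{-2}(nW/\tau+W/\epsilon)\big)$$

*histories suffice to compute, with probability at least $2/3$, an outer approximation $Y^o$ of its feasible set in objective space and a finite list of plans with the following property. For every $(\alpha,\beta,\gamma)\in Y^o$, some convex combination of the plans satisfies each of the four families of voxel constraints within $\epsilon$, with fewer than $t$ exceptional voxels per family.*

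**Proof:** Apply Theorem 1 to (11). Replacing maxima by tail means relaxes the constraints and does not increase the objectives, so $Y^o$ is an outer approximation for the original model. If a tail mean is at most some number, fewer than $t$ entries exceed that number. □

The bounds have two consequences for the precision of the data.

First, suppose that $\tau$ is a fixed fraction of $W$ and that $n\ge W/\epsilon$. Then Corollary 1 uses only $O(\Lambda^2/\epsilon^2)$ histories per bixel on average. For large $W$, most columns may be estimated as badly as in Example 1, although the nondominated set of (11) is approximated within $\epsilon$.

Second, with $k$ histories per bixel, the dose estimate of a fixed plan has variance at most $U(Ax)_i/k$ in voxel $i$. This suggests $k=U/\epsilon^2$. By Theorem 2, that rule is adequate up to a logarithm when $\tau\ge W/U$. For the maximum dose model we have $\tau=1$, and under (2) every algorithm needs of order $W/U$ times more histories in the worst case.

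## 5 Lower Bounds

It suffices to construct instances with $t=\tau$ in which every history is zero or a unit vector. For general $t$ divisible by $\tau$, replace each voxel by $t/\tau$ copies that always score together. This preserves all tail means. Any remaining voxels receive no dose and, in model (11), join the last healthy structure.

Except in the proof for $H_{\rm nc}$, we use (11) with $TLB=TUB=e$, zero reference doses for healthy tissue, and upper bound 1 on each objective. All doses will lie in $[0,1]$. Hence all plans in $X$ are feasible and (A1)–(A4) hold. The objectives are $1-\operatorname{cold}_T$ and the upper tail means of the healthy structures.

For $w\ge0$ let $v(w)=\min_{x\in X}\langle w,f(Ax)\rangle$. If $(x,y)$ is the pair of an $\epsilon$-solution that minimizes $\langle w,y\rangle$, then

$$v(w)\le\langle w,f(Ax)\rangle\le\langle w,y\rangle+\epsilon\langle e,w\rangle\le v(w)+\epsilon\langle e,w\rangle.\tag{12}$$

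### 5.1 The Cost of Selecting Bixels

**Proposition 4** *Under (2), $H\ge c\,nW/(\tau\epsilon^2)$ for an absolute constant $c>0$.*

**Proof:** Put $\Delta=600\epsilon\le1$ and $q=W/(2nU)\le1/4$. Let $\sigma_1,\dots,\sigma_n$ be independent Bernoulli variables with mean $q$.

The tumour has $t$ voxels. A history of bixel $j$ scores in each of them with probability $(1+\Delta\sigma_j)/(4W)$. It scores in each of $t$ voxels of one healthy structure with probability $1/(4W)$. With the remaining probability, which is at least $1/4$, it is zero.

For $w=(1,1+\Delta q,0,\dots,0)$ we have

$$\langle w,f(Ax)\rangle=1-\frac{\Delta}{4W}\Psi(x),\qquad\Psi(x)=\sum_jx_j(\sigma_j-q).$$

The maximum of $\Psi$ over $X$ is $\Psi^*=(1-q)\min\{W,Z\}$, where $Z=U\sum_j\sigma_j$. Now $\mathbb EZ=W/2$, $\mathbb EZ^2\le3W^2/4$ and $\min\{W,Z\}\ge Z-Z^2/(4W)$. Therefore $\mathbb E\Psi^*\ge15W/64$.

Select $x$ from the output as in (12), taking $x=0$ if this gives no plan in $X$. On success, $\Psi(x)\ge\Psi^*-W/50$. In every case, $\Psi(x)\ge-W/4$. Thus

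$$\mathbb E\Psi(x)\ge\tfrac23\cdot\tfrac{15}{64}W-\tfrac1{50}W-\tfrac1{12}W>\tfrac1{20}W.\tag{13}$$

Consider the relative entropy of a history with $\sigma_j=0$ with respect to one with $\sigma_j=1$. It is at most their chi-square divergence, and hence at most

$$\frac{t\Delta^2}{4W}+\frac{t^2\Delta^2}{4W^2}\le\frac{t\Delta^2}{2W}.$$

Let $N_j$ count the histories of bixel $j$. Then $\mathbb E[N_j\mid\sigma_j=0]\le\frac43\mathbb EN_j$. The chain rule for relative entropy and Pinsker's inequality give

$$\mathbb E[x_j\mid\sigma_j=1]-\mathbb E[x_j\mid\sigma_j=0]\le U\sqrt{\frac{t\Delta^2\,\mathbb EN_j}{3W}}.$$

Multiply by $q(1-q)$, sum over $j$, and use the Cauchy–Schwarz inequality with $\sum_jN_j\le H$. This yields

$$\mathbb E\Psi(x)\le\frac W2\sqrt{\frac{t\Delta^2H}{3nW}}.$$

Comparison with (13) gives $H\ge3nW/(100\,t\Delta^2)$. □

### 5.2 The Cost of Locating Nondominated Points

We construct many beams, each of which determines a separate part of the nondominated set. The tail dose of each beam is hidden by matching moments, a method known from the estimation of nonsmooth functionals (Lepski *et al.*, 1999; Valiant and Valiant, 2011).

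Let $L$ be the least positive integer with $2^L\ge10^4L\lceil W\rceil$, so that $L=\Theta(\log(2W))$. Put

$$M=200L\lceil W\rceil,\qquad\rho=\frac W{10M},\qquad\Delta=\frac{2p\epsilon L^2}\rho,\qquad h=\left\lfloor\frac{2M}{\Delta^2}\right\rfloor.$$

Then $\Delta\le8000\,p\epsilon L^3\le1/2$ by (2), and $h\ge c_pW/(\epsilon^2L^5)$.

For $i$ uniform on $\{0,\dots,L-1\}$, let $\nu_0$ be the law of $\cos((2i+1)\pi/L)$ and $\nu_1$ the law of $\cos(2i\pi/L)$. Their moments of order less than $L$ agree. Indeed, averaging over $L$ equally spaced angles integrates every trigonometric polynomial of degree less than $L$ exactly.

Let $\theta\in[-1,1]^M$ have independent entries, and write $\operatorname{hot}(\theta)$ for the mean of its $t$ largest entries. Under $\nu_0$ we have $\operatorname{hot}(\theta)\le\cos(\pi/L)\le1-2/L^2$. Under $\nu_1$ the number of entries equal to 1 is binomial with mean $200\lceil W\rceil$. By Chebyshev's inequality it is at least $t$ with probability at least $49/50$. Hence

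$$\begin{array}{ll}
\rho\Delta\operatorname{hot}(\theta)\le\rho\Delta-4p\epsilon&\text{always under }\nu_0,\\[2pt]
\rho\Delta\operatorname{hot}(\theta)=\rho\Delta&\text{with probability at least }49/50\text{ under }\nu_1.
\end{array}\tag{14}$$

A *beam* is a group of $\lceil W/U\rceil$ identical bixels, so it can carry intensity $W$. There is room for $B=\lfloor n/\lceil W/U\rceil\rfloor\ge nU/(4W)$ beams. Unused bixels deliver no dose.

The tumour consists of $M$ pairs of voxels, and each of the $p-1$ healthy structures has $t$ irradiated voxels. A beam has parameters $z\in[0,1]^{p-1}$ and $\theta$. Put $\varphi(z)=2-\|e-z\|_2^2/p\in[1,2]$. At intensity $W$ the beam delivers

- $\rho(\varphi(z)-\Delta\theta_i)$ to the first voxel of pair $i$;
- $\rho(5-\varphi(z)+\Delta\theta_i)$ to the second voxel of pair $i$;
- $\rho z_l/p$ to each irradiated voxel of healthy structure $l$.

A history scores in a voxel with probability equal to this dose divided by $W$. Each pair is hit with probability $1/(2M)$, and the probabilities sum to at most $1/2+\rho\le1$. In every plan, each second voxel receives at least as much dose as every first voxel.

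**Proposition 5** *Consider two random instances that differ only in that one beam has its $\theta$ drawn from $\nu_0$ in the first and from $\nu_1$ in the second, independently of the rest of the instance. Suppose that an event determined by the output of an algorithm has probability at least $2/3$ in the first instance and at most $1/3+1/50$ in the second. Then, in the first instance, the expected number of histories of this beam is at least $h/4$.*

**Proof:** Compare the laws of the first $h$ histories of the beam. For each history, condition on the pair or healthy voxel that it hits, or on its being zero. This information has a law independent of $\theta$. Given it, the outcomes in different pairs are independent.

Suppose that pair $i$ is hit $k$ times. Each hit is in the first voxel with probability $q_0-\Delta\theta_i/5$, where $q_0=\varphi(z)/5\in[1/5,2/5]$. The likelihood ratio with respect to $\theta_i=0$ is

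$$\prod_{s=1}^k(1-\Delta'\theta_i\chi_s),\qquad\Delta'=\frac{\Delta}{5\sqrt{q_0(1-q_0)}}\le\frac\Delta2,$$

where the $\chi_s$ are the standardized indicators of the first voxel. Products of distinct $\chi_s$ are orthonormal when $\theta_i=0$.

Expand the product and average over $\nu_0$ and over $\nu_1$. In the difference, terms of degree less than $L$ cancel, and the remaining moments differ by at most 2. By the Cauchy–Schwarz inequality, the total variation distance for this pair is at most

$$\Big(\sum_{l\ge L}\binom kl(\Delta/2)^{2l}\Big)^{1/2}.$$

Since $k$ is binomial, $\mathbb E\binom kl\le(h/(2M))^l/l!$. The expectation of this distance is therefore at most $(\sum_{l\ge L}4^{-l}/l!)^{1/2}\le2^{-L}$. Summing over the pairs bounds the distance between the laws of the $h$ histories by $M2^{-L}\le1/50$.

Now intersect the given event with the event that at most $h$ histories of the beam are drawn. The intersection is determined by these $h$ histories and independent randomness. Its probabilities in the two instances thus differ by at most $1/50$. In the first instance, more than $h$ histories are consequently drawn with probability at least $2/3-1/3-2/50>1/4$. □

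**Proof of the lower bound in Theorem 1:** A grid in $[0,1]^{p-1}$ contains at least $(2p\Delta)^{-(p-1)/2}$ points with pairwise squared distances at least $2p\Delta$. Assign distinct grid points $z^1,\dots,z^K$ to as many beams as possible. Then

$$K\ge c_p\min\{nU/W,\ (\epsilon L^3)^{-(p-1)/2}\}.$$

Let $\theta^1,\dots,\theta^K$ be the other parameters of these beams. Fix $k$ and put $w^k=(1,\,2(e-z^k))$, so that $\langle e,w^k\rangle<2p$. Define

$$\psi_k(z)=-\varphi(z)+\tfrac2p\langle e-z^k,z\rangle.$$

Expanding the square shows that $\psi_k(z)=\psi_k(z^k)+\|z-z^k\|_2^2/p$ and $\psi_k(z^k)\le-1$.

If beam $j$ carries intensity $s_jW$, where $\sum_js_j\le1$, then

$$\langle w^k,f(Ax)\rangle=1+\rho\sum_js_j\psi_k(z^j)+\rho\Delta\operatorname{hot}\Big(\sum_js_j\theta^j\Big).$$

The spacing of the grid and $\psi_k(z^k)\le-2\Delta$ give

$$\sum_js_j\psi_k(z^j)\ge\psi_k(z^k)+2\Delta(1-s_k).$$

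All entries of the $\theta^j$ lie in $[-1,1]$, so

$$\operatorname{hot}\Big(\sum_js_j\theta^j\Big)\ge\operatorname{hot}(\theta^k)-2(1-s_k).$$

Thus $s_k=1$ is optimal, whatever the vectors $\theta^j$ are, and

$$v(w^k)=1+\rho\psi_k(z^k)+\rho\Delta\operatorname{hot}(\theta^k).$$

Draw every $\theta^j$ from $\nu_0$, and compare with the instance in which only $\theta^k$ is drawn from $\nu_1$. By (12) and (14), the event

$$\min_s\langle w^k,y^s\rangle\le1+\rho\psi_k(z^k)+\rho\Delta-4p\epsilon$$

satisfies the hypothesis of Proposition 5. The first instance is the same for every $k$. Summing over the beams gives $H\ge Kh/4$. Together with Proposition 4, this proves the theorem. □

**Proof of the lower bounds in Theorem 2:** Proposition 4 applies to both quantities, since each is at least $H$. It remains to show that each is at least $Bh/4$.

For $H_{\rm fix}$, divide the bixels into $B$ beams. Apply the preceding argument with only beam $k$ delivering dose. It shows that the expected number of histories allocated to beam $k$ is at least $h/4$. The criteria are the same for all $k$, so the distribution of the allocation does not depend on which beam is active. Summing over $k$ proves the claim.

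For $H_{\rm nc}$, use all $B$ beams with $z=e$, and impose no constraint. Treat one of the groups of $t$ irradiated voxels as the tumour $T$, and the paired voxels as an organ $S$. Let $f_1=1-\operatorname{cold}_T$ and $f_2=\operatorname{cold}_S$, and let any further objectives be zero. The concave objective $f_2$ asks that some $t$ voxels of the organ be spared. Assumptions (A1)–(A3) hold.

For $w=(3p,1,0,\dots,0)$ we have

$$\langle w,f(Ax)\rangle=3p-\rho\sum_js_j-\rho\Delta\operatorname{hot}\Big(\sum_js_j\theta^j\Big).$$

Since $\operatorname{hot}$ is sublinear, $v(w)=3p-\rho-\rho\Delta\max_j\operatorname{hot}(\theta^j)$.

Again draw every $\theta^j$ from $\nu_0$, and compare with the instance in which only $\theta^k$ is drawn from $\nu_1$. We have $\langle e,w\rangle<4p$. So (12) and (14) show that Proposition 5 applies to the event $\min_s\langle w,y^s\rangle>3p-\rho-\rho\Delta$. Summing over $k$ completes the proof. □

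## 6 Conclusion

For a fixed number of objectives, under (A1)–(A4) and in the range (2), we have determined up to logarithmic factors how many histories are needed to approximate a nondominated set. Measured in dose calculations for a single plan, the answer is

$$\frac n\tau+\min\left\{\frac{nU}W,\ \epsilon^{-(p-1)/2}\right\}.$$

The first term pays for pricing the bixels and is incurred once. The second pays for one dose calculation per scalar problem, until simulating the whole matrix becomes cheaper. The saving over the whole matrix requires both convex criteria and simulation during the optimization.

These results concern statistical error, and no number of histories removes a systematic error in the physical model. The lower bounds are worst-case statements about simulators that sample columns, and the hard instances are not derived from patient geometry. It remains open how much can be gained from known geometry or from adjoint simulation, which samples rows. Algorithm 1 has not been tested on clinical cases.
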